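\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\Large Low-Rank Perturbation versus Block Rotation of Eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that a Hermitian perturbation of rank $r$, however large, changes an eigenbasis essentially by rotating it within groups of $O(r)$ vectors. With groups of at most $s$ vectors the mean squared error is at most $16(r/s)(4+\ln(s/r))$, independently of the dimension and of the spectral gaps. This rate is optimal. Conversely, every rotation within groups of $r$ vectors is a limit of changes of eigenbasis caused by perturbations of rank $r$. Together these results form an eigenvector counterpart of the interlacing theorem and its converse. It follows that the modularity components of a data set are, in mean square, its principal components rotated within groups of bounded size. It also follows that localization of an eigenbasis is stable under perturbations of bounded rank, and that every planar graph has an eigenbasis close to a product of $O(n^{3/2})$ plane rotations.
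\end{abstract}

\section{Introduction}
This paper determines how far the modularity components of a data set can be from its principal components. The answer comes from a general result, which describes up to a small mean squared error the changes of eigenbasis that a perturbation of low rank can produce.

Modularity components were introduced by Jiang and Meyer \cite{JM}, starting from the modularity matrix of Newman \cite{Newman}. Let $\m X$ be an uncentered $p\times n$ data matrix of rank $k$, let $\m e$ be the vector of ones, and suppose that the mean $\bmu=\m{Xe}/n$ is not zero. Put
\begin{equation}\label{eq:B}
\m A=\m X^T\m X,\qquad \m d=\m{Ae},\qquad \m B=\m A-\frac{\m d\m d^T}{\m e^T\m d}.
\end{equation}
Let $\m b_1,\dots,\m b_{k-1}$ be unit eigenvectors of $\m B$ for its largest eigenvalues $\beta_1,\dots,\beta_{k-1}$. The $j$-th modularity component $\m c_j$ is the unit vector in the direction of $(\m X^\dagger)^T\m b_j$. Jiang and Meyer expanded $\m c_j$ exactly in the singular vectors of $\m X$. They proved that the $\m c_j$ have orthogonality and extremal properties like those of principal components, and proposed them as a substitute that needs no centering. Their expansion involves all $k$ singular vectors, with differences of eigenvalues in the denominators. It does not say whether the two kinds of components resemble each other.

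The same question arises for any Hermitian $n\times n$ matrices $\m M$ and $\m N$ with $\rank(\m M-\m N)\le r$. For the eigenvalues the answer is classical: they interlace, and the interlacing inequalities are the only restriction \cite{Thompson}. We prove a corresponding pair of statements for the eigenvectors. Suppose that $\m M$ has simple eigenvalues, and let $s\ge r$. Then the eigenvectors of $\m M$ can be divided into groups of at most $s$, and each group can be rotated within its span, so that the resulting vectors $\m v'_j$ and the eigenvectors $\m q_j$ of $\m N$ satisfy
\begin{equation}\label{eq:main}
\frac1n\sum_{j=1}^n\|\m q_j-\m v_j'\|_2^2\le\frac{16r}{s}\Big(4+\ln\frac sr\Big).
\end{equation}
The right side does not involve $n$, the norm of the perturbation, or the positions of the eigenvalues. It is optimal up to a constant factor. In the other direction, every rotation within groups of $r$ vectors can be produced, to any accuracy, by a perturbation of rank $r$. An average over $j$ is unavoidable in \eqref{eq:main}, because a large perturbation of rank one can bring one eigenvector close to any given vector.

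The effect of centering on principal components has been studied by Cadima and Jolliffe \cite{CJ}, Honeine \cite{Honeine}, and Kim and You \cite{KY}. They obtain interlacing of the variances, estimates for leading vectors, and agreement of the components in special cases. For general matrices, the bounds of Davis and Kahan \cite{DK} need a perturbation that is small compared with a spectral gap. Bunch, Nielsen and Sorensen \cite{BNS} give exact formulas in rank one, and Fasino \cite{Fasino} characterizes the orthogonal Cauchy-like matrices that arise there. Concentration of perturbed eigenvectors is known in models whose spectral statistics can be controlled. Aizenman, Shamis and Warzel \cite{ASW} treat a random diagonal matrix plus a matrix of rank one, and Kurlberg and Uebersch\"ar \cite{KU} treat a point scatterer on a Diophantine torus. Attal and Allez \cite{AA} compute the overlaps between the eigenvectors of a Gaussian matrix and those of a minor. They remark that they know of no general extension of Cauchy's interlacing theorem to the eigenvectors of deterministic matrices. Our Theorem \ref{thm:main} covers minors as well.

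The work closest in method concerns displacement structure. A block of the change of basis that joins two well separated sets of eigenvalues has rapidly decaying singular values. Such estimates underlie fast divide and conquer eigensolvers \cite{GE}, and Beckermann and Townsend \cite{BT} prove them in general form. Our Lemma \ref{lem:mass} is an elementary estimate of this kind, and its logarithm is the one familiar from Anderson's orthogonality catastrophe \cite{Anderson}. These blocks need not have small norm. The main step here is to show that every spectrum can nevertheless be cut into small groups so that everything between different groups may be discarded. For this we use a randomly shifted dyadic grid, a device known from \cite{Arora,NTV}.

Section 2 contains the definitions and the lemmas. Section 3 proves the main theorem, its converse and their consequences, and Section 4 concludes. The cutting argument is in Appendix \ref{app:A}, and the extremal examples are in Appendix \ref{app:B}.

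\section{Definition of Displacement Rank and Block Rotations}
We first isolate the property of a change of eigenbasis that will be used, and verify it for modularity components. We then prove two lemmas about its entries, which lead to the definition of a block rotation. Throughout, $r$ and $s$ are positive integers. Outside the statements about data, $n$ denotes the number of rows of a general matrix.

\begin{definition}
An $n\times n'$ matrix $\m W=(w_{ij})$ has displacement rank at most $r$ if there are distinct real numbers $x_1,\dots,x_n$ and real numbers $y_1,\dots,y_{n'}$, called its nodes, such that the matrix with entries $(x_i-y_j)w_{ij}$ has rank at most $r$. The mass of a set of pairs $(i,j)$ is the sum of $|w_{ij}|^2$ over that set.
\end{definition}

\begin{lemma}\label{lem:disp}
Let $\m M=\m V\diag(x_i)\m V^*$, with $\m V$ unitary and the $x_i$ real and distinct. Suppose that the columns of $\m Q$ are orthonormal eigenvectors either of a Hermitian $\m N$ with $\rank(\m M-\m N)\le r$, or of the compression of $\m M$ to a subspace of codimension at most $r$. Then $\m W=\m V^*\m Q$ has displacement rank at most $r$. Every unitary matrix of displacement rank at most $r$ arises in the first way.
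\end{lemma}
\begin{proof}
Let $y_j$ be the eigenvalue belonging to the column $\m q_j$. All the vectors $\m M\m q_j-y_j\m q_j$ lie in one space of dimension at most $r$, namely the range of $\m M-\m N$ or the orthogonal complement of the subspace. The $i$-th entry of $\m V^*(\m M\m q_j-y_j\m q_j)$ is $(x_i-y_j)w_{ij}$. For the last statement take $\m M=\diag(x_i)$ and $\m N=\m W\diag(y_j)\m W^*$.
\end{proof}

For data we keep the assumptions of \cite[Lemma 2.1]{JM}: the $k$ nonzero eigenvalues of $\m A$ are simple, and none of $\beta_1,\dots,\beta_{k-1}$ is among them. By interlacing, the $\beta_j$ are then distinct and positive. Let $\bar{\m X}=\m X-\bmu\m e^T$ be the centered data, and put
\[
\m S=\bar{\m X}\bar{\m X}^T=\m X\m X^T-n\bmu\bmu^T .
\]
The principal components $\m p_1,\dots,\m p_k$ are orthonormal eigenvectors of $\m S$ in the range $R$ of $\m X$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k\ge0$.

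\begin{lemma}\label{lem:mca}
The modularity components are an orthonormal eigenbasis of the compression of $\m S$ to $R\cap\bmu^\perp$, with eigenvalues $\beta_j$. Moreover, $\lambda_1>\beta_1>\lambda_2>\dots>\beta_{k-1}>\lambda_k$.
\end{lemma}
\begin{proof}
Let $\m P$ be the orthogonal projector onto $\bmu^\perp$. By \eqref{eq:B}, $\m B=\m X^T\m{PX}$. The vector $\m z_j=\m{PXb}_j/\beta_j$ lies in $R\cap\bmu^\perp$ and satisfies $\m X^T\m z_j=\m b_j$. Hence $(\m X^\dagger)^T\m b_j=\m z_j$, and
\[
\m{PSz}_j=\m{PXX}^T\m z_j=\m{PXb}_j=\beta_j\m z_j .
\]
This proves the first statement, and Cauchy's theorem gives $\lambda_j\ge\beta_j\ge\lambda_{j+1}$.

Suppose that $\m{Sp}=\beta_j\m p$ with $\m p\ne\m0$. The vector $\m{Sz}_j-\beta_j\m z_j$ is a multiple of $\bmu$ and is orthogonal to $\m p$. So either $\m p\perp\bmu$ or $\m{Sz}_j=\beta_j\m z_j$. In both cases $\m S$ has an eigenvector for $\beta_j$ that is orthogonal to $\bmu$. Then $\beta_j$ is an eigenvalue of $\m{XX}^T$, contrary to the assumptions.
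\end{proof}

Thus the matrix of cosines $\m p_i^T\m c_j$ has displacement rank at most one. The next lemma says that the pairs belonging to one location and one scale have mass $O(r)$, no matter how many nodes are involved.

\begin{lemma}\label{lem:mass}
Suppose that $\|\m W\|_2\le1$ and that $\m W$ has displacement rank at most $r$. Put $d_{ij}=|x_i-y_j|$.
\begin{enumerate}
\item[(a)] Let $I$ be an interval of length $L>0$. The pairs with $d_{ij}\ge L$ and at least one of $x_i,y_j$ in $I$ have mass at most $4r$.
\item[(b)] Let $c$ be real and $0<L_1\le L_2$. The pairs with $L_1\le d_{ij}\le L_2$ and $(x_i-c)(y_j-c)\le0$ have mass at most $r\ln(8L_2/L_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The nodes may be translated and scaled together. For $h>0$ the function $f(x)=(x+\mathrm ih)/(x-\mathrm ih)$ has modulus one on the real line. Therefore
\[
\m Z=\tfrac12\big(\diag(f(x_i))\,\m W-\m W\diag(f(y_j))\big)
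\]
has $\|\m Z\|_2\le1$. Its entries are $\mathrm ih(y_j-x_i)w_{ij}/((x_i-\mathrm ih)(y_j-\mathrm ih))$, so its rank is at most $r$. Hence $\|\m Z\|_F^2\le r$, that is,
\begin{equation}\label{eq:key}
\sum_{i,j}\omega_h(x_i,y_j)|w_{ij}|^2\le r,\qquad
\omega_h(x,y)=\frac{h^2(x-y)^2}{(x^2+h^2)(y^2+h^2)} .
\end{equation}

For (a), let $I$ have endpoints $\pm1$ and take $h^2=3$. If one of $x,y$ is in $I$ and $d=|x-y|\ge2$, then
\[
\omega_h(x,y)\ge\frac{3d^2}{4((d+1)^2+3)}\ge\frac14 .
\]

For (b), let $c=0$. If $xy\le0$, the denominator of $\omega_h$ equals $h^2d^2+(h^2-|xy|)^2$, and $|xy|\le d^2/4$. When $h^2\ge d^2/8$ this gives $(h^2-|xy|)^2\le h^4$, so $\omega_h\ge d^2/(d^2+h^2)$. Consequently
\[
\int_{d/\sqrt8}^{\sqrt8d}\omega_h(x,y)\frac{dh}h\ge\frac12\ln8>1 .
\]
Now integrate \eqref{eq:key} against $dh/h$ from $L_1/\sqrt8$ to $\sqrt8L_2$.
\end{proof}

It is tempting to cut the real line after every $s$-th node and apply (b) at each cut. This fails in general, since the nodes can occupy as many as $n$ scales around one cut. The last example in Appendix \ref{app:B} loses almost all of its mass in this way. The next lemma avoids the loss by using intervals from which smaller intervals have been removed. Its proof is in Appendix \ref{app:A}. For $t\ge1$ put
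\begin{equation}
\psi(t)=\frac{4(4+\ln t)}{t}.
\end{equation}

\begin{lemma}\label{lem:cut}
Let $\m W$ be an $n\times n'$ matrix with $\|\m W\|_2\le1$ and displacement rank at most $r$, and let $s\ge r$. Then the rows and columns can be labeled so that each label is given to at most $s$ rows, and the pairs $(i,j)$ whose row and column have different labels have mass at most $n\psi(s/r)$.
\end{lemma}

In other words, $\m W$ is nearly block diagonal once it has been reordered. We give a name to the unitary matrices that are exactly of this form.

\begin{definition}
An $s$-block rotation is a unitary matrix that becomes block diagonal, with square blocks of order at most $s$, after a permutation of its rows and a permutation of its columns.
\end{definition}

Multiplying an orthonormal basis by an $s$-block rotation divides it into groups of at most $s$ vectors, replaces each group by another orthonormal basis of its span, and reorders the result.

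\section{Properties of Low-Rank Changes of Eigenbasis}
We first prove that small displacement rank forces a matrix to be close to a block rotation. Then we prove the converse and state the optimality of the rate. After that we draw two consequences for general matrices, and finally we return to modularity components. The distance between $n\times n$ matrices is measured by
\[
\dist(\m V,\m V')=n^{-1/2}\|\m V-\m V'\|_F .
\]

\begin{theorem}\label{thm:main}
Let $\m W$ be an $n\times n'$ matrix with orthonormal columns and displacement rank at most $r$, and let $s\ge r$. Then there is an $s$-block rotation of order $n$ whose first $n'$ columns form a matrix $\m U$ with
\begin{equation}
\|\m W-\m U\|_F^2\le4n\psi(s/r).
\end{equation}
If $\m W$ is real, the rotation can be taken real.
\end{theorem}
\begin{proof}
Take the labels of Lemma \ref{lem:cut} and put $E=n\psi(s/r)$. Let $\m W_t$ be the submatrix formed by the $n_t$ rows and the $n'_t$ columns with label $t$. Then
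\begin{equation}\label{eq:matched}
\sum_t\|\m W_t\|_F^2\ge n'-E .
\end{equation}
Since $\|\m W_t\|_F^2\le\min(n_t,n'_t)$, it follows that $\sum_t\max(n'_t-n_t,0)\le E$. There are at least as many labeled rows as columns. So by changing the labels of at most $E$ columns we can arrange that $n'_t\le n_t$ for all $t$. Each column has mass one, so the new blocks satisfy $\sum_t\|\m W_t\|_F^2\ge n'-2E$.

Write the polar decomposition $\m W_t=\m U_t\m H_t$, where $\m U_t$ has orthonormal columns and $\m H_t$ is Hermitian with eigenvalues in $[0,1]$. Let $\m U$ have the blocks $\m U_t$ and be zero elsewhere. Then
\[
\tr(\m U^*\m W)=\sum_t\tr\m H_t\ge\sum_t\tr\m H_t^2\ge n'-2E ,
\]
so $\|\m W-\m U\|_F^2=2n'-2\tr(\m U^*\m W)\le4E$. Completing each $\m U_t$ to a unitary matrix of order $n_t$ gives the rotation.
\end{proof}

With Lemma \ref{lem:disp} this proves \eqref{eq:main}, and also the version for principal submatrices of order $n-r$. If $\m M$ has multiple eigenvalues, then \eqref{eq:main} holds for a suitable choice of the two eigenbases. To see this, add the same small matrix to $\m M$ and $\m N$ so as to split the eigenvalues of $\m M$, and pass to a limit by compactness. Normal matrices are covered with $2r$ in place of $r$, by taking the Hermitian parts of $e^{\mathrm i\theta}\m M$ and $e^{\mathrm i\theta}\m N$ for generic $\theta$. Singular vectors are covered with $2r$ by taking Gram matrices.

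For the converse we need a standard fact of first order perturbation theory \cite[Chapter II]{Kato}, which we call the \emph{splitting principle}. Let $\m N_0$ and $\m H$ be Hermitian, and suppose that the compression of $\m H$ to each eigenspace of $\m N_0$ has simple eigenvalues. Then $\m N_0+\delta\m H$ has simple eigenvalues for small $\delta>0$. As $\delta\to0$ its unit eigenvectors, with suitable phases, converge to the eigenvectors of these compressions.

\begin{theorem}\label{thm:conv}
Every $r$-block rotation $\m U$ is a limit of matrices $\m V^*\m Q$, where $\m V$ and $\m Q$ are unitary eigenvector matrices of Hermitian matrices $\m M$ and $\m N$ with simple eigenvalues and $\rank(\m M-\m N)\le r$. If $\m U$ is real, all these matrices can be taken real.
\end{theorem}
\begin{proof}
Permutations only reorder the eigenvectors, so let $\m U=\bigoplus_t\m U_t$, with blocks of orders $n_t\le r$ for $t=1,2,\dots$. Put $\m D_t=\diag(1,\dots,n_t)$. The matrix
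\[
\m U_t(\m D_t+r\m I)\m U_t^*-\m D_t
\]
is positive definite, so it equals $\m F_t\m F_t^*$ for an $n_t\times r$ matrix $\m F_t$. Stack the $\m F_t$ to form an $n\times r$ matrix $\m F$, and let
\[
\m M=\bigoplus_t(t\m I+\delta\m D_t),\qquad \m N=\m M+\delta\m F\m F^* .
\]
For small $\delta>0$ the eigenvalues of $\m M$ are simple, and we take $\m V=\m I$. Also $\m N=\m N_0+\delta\m H$ with $\m N_0=\bigoplus_tt\m I$ and $\m H=\bigoplus_t\m D_t+\m{FF}^*$. The compression of $\m H$ to the $t$-th eigenspace of $\m N_0$ is $\m U_t(\m D_t+r\m I)\m U_t^*$. By the splitting principle, $\m N$ has simple eigenvalues and $\m Q\to\m U$.
\end{proof}

Let $\mathcal R_r$ be the set of unitary matrices of order $n$ and displacement rank at most $r$, and let $\mathcal B_s$ be the set of $s$-block rotations. The two theorems and the triangle inequality give the following characterization.

\begin{corollary}\label{cor:char}
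For every unitary $\m W$ and all $s\ge r$,
\begin{equation}
\dist(\m W,\mathcal B_s)-2\sqrt{\psi(s/r)}\le\dist(\m W,\mathcal R_r)\le\dist(\m W,\mathcal B_r).
\end{equation}
Hence the following are equivalent for unitary matrices $\m W_n$ of order $n$ and any positive integers $r_n$.
\begin{enumerate}
\item[(i)] For every $\delta>0$ there is an integer $C$ such that $\dist(\m W_n,\mathcal R_{Cr_n})\le\delta$ for all $n$.
\item[(ii)] For every $\delta>0$ there is an integer $C$ such that $\dist(\m W_n,\mathcal B_{Cr_n})\le\delta$ for all $n$.
\end{enumerate}
\end{corollary}

Block structure is a much stronger condition than sparsity. Take a simple 3-regular bipartite graph with $\ell$ vertices on each side and edge expansion at least a fixed $h>0$ \cite{HLW}, and index the coordinates by its $n=3\ell$ edges. Let $\m R_1$ apply the reflection $\frac23\m{ee}^T-\m I$ to the three edges at each left vertex, and let $\m R_2$ do the same on the right. The entry of $\m W=\m R_1\m R_2$ at a pair of edges $(f,g)$ has modulus at least $1/9$ if the left end of $f$ is adjacent to the right end of $g$, and is zero otherwise. So each column has only nine nonzero entries. Now represent each left vertex by one row and each right vertex by one column. An $s$-block rotation with $s\le\ell/2$ divides the vertices into parts of size at most $\ell$, and so cuts at least $h\ell$ edges. Thus $\dist(\m W,\mathcal B_s)^2\ge h/243$. By Corollary \ref{cor:char}, no perturbation of rank $o(n)$ comes close to this change of basis.

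The next theorem, proved in Appendix \ref{app:B}, shows that neither the factor $r/s$ nor the logarithm in Theorem \ref{thm:main} can be improved.

\begin{theorem}\label{thm:sharp}
Let $r$ be a power of two, let $s\ge r$, and let $n\ge4s$ be a multiple of $r$. There is a real $\m W\in\mathcal R_r$ such that $\|\m W-\m U\|_F^2\ge10^{-5}n\psi(s/r)$ for all $\m U\in\mathcal B_s$.
\end{theorem}

We turn to consequences. For a unitary $\m V$, let $\rho(\m V,K)$ be its distance from the set of matrices with at most $Kn$ nonzero entries. Then $1-\rho(\m V,K)^2$ is the fraction of the mass of $\m V$ carried by its $Kn$ largest entries. This function of $K$ describes how localized the columns of $\m V$ are.

\begin{corollary}\label{cor:loc}
Let $\m V$ and $\m Q$ be unitary eigenvector matrices of Hermitian matrices $\m M$ and $\m N$, where $\m M$ has simple eigenvalues and $\rank(\m M-\m N)\le r$. Then for all $K>0$ and $s\ge r$,
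\begin{equation}
\rho(\m Q,sK)\le\rho(\m V,K)+2\sqrt{\psi(s/r)},
\end{equation}
and the same holds with $\m V$ and $\m Q$ exchanged.
\end{corollary}
\begin{proof}
Choose $\m U\in\mathcal B_s$ with $\dist(\m Q,\m{VU})\le2\sqrt{\psi(s/r)}$. If $\m V'$ has at most $Kn$ nonzero entries, then $\m V'\m U$ has at most $sKn$, and $\dist(\m{VU},\m V'\m U)=\dist(\m V,\m V')$. For the other direction use $\m U^*\in\mathcal B_s$.
\end{proof}

So a perturbation of bounded rank can neither create nor destroy the localization of an eigenbasis, even if it is chosen with knowledge of $\m M$. This applies in particular to the adjacency and modularity matrices of a graph. Because the approximation in Theorem \ref{thm:main} is unitary, it can also be iterated. The next proof follows the divide and conquer scheme of Cuppen \cite{Cuppen}.

\begin{corollary}\label{cor:givens}
Fix $0\le\alpha<1$, $\kappa\ge1$ and $0<\delta<1$. Let $G$ be a graph on $n\ge2$ vertices. Suppose that every set of $\ell\ge2$ vertices can be split into two parts of size at most $2\ell/3$ so that at most $\kappa\ell^\alpha$ vertices cover the edges between the parts. Let $\m M$ be real symmetric, with its nonzero off-diagonal entries on edges of $G$. Then some orthogonal eigenvector matrix of $\m M$ is within distance $\delta$ of a product of $O(n^{1+\alpha})$ plane (Givens) rotations if $\alpha>0$, and of $O(n\ln^4n)$ plane rotations if $\alpha=0$. The constants depend only on $\alpha$, $\kappa$ and $\delta$.
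\end{corollary}
\begin{proof}
Split the vertices recursively, reaching singletons at a depth $D=O(\ln n)$. Let $\m M_\nu$ be the block diagonal part of $\m M$ for the pieces at depth $\nu$. An arbitrarily small generic change of the diagonal gives every $\m M_\nu$ simple eigenvalues. By compactness it suffices to treat this case.

Let $\m V_\nu$ be a block diagonal orthogonal eigenvector matrix of $\m M_\nu$, with $\m V_D=\m I$. Then $\m V_0=\m W_{D-1}\cdots\m W_0$, where $\m W_\nu=\m V_{\nu+1}^T\m V_\nu$. By Lemma \ref{lem:disp}, $\m W_\nu$ is a direct sum of orthogonal matrices of displacement rank at most
\[
r_\nu=\big\lfloor2\kappa\big((2/3)^\nu n\big)^\alpha\big\rfloor .
\]
Take $\delta_\nu=\delta/(2(\nu+1)^2)$ if $\alpha>0$, and $\delta_\nu=\delta/D$ if $\alpha=0$. Put $s_\nu=r_\nu\lceil(8/\delta_\nu)^3\rceil$. Since $2\sqrt{\psi(t)}\le8t^{-1/3}$, Theorem \ref{thm:main} applied to each summand puts $\m W_\nu$ within $\delta_\nu$ of a real $s_\nu$-block rotation. The product of these is within $\sum_\nu\delta_\nu\le\delta$ of $\m V_0$.

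A real $s$-block rotation is a product of at most $ns/2$ plane rotations and a signed permutation. The signed permutations can be moved to the right and absorbed in the choice of $\m V_0$. The total number of plane rotations is at most $n\sum_\nu s_\nu/2$, which has the stated order.
\end{proof}

Planar graphs satisfy the hypothesis with $\alpha=1/2$ \cite{LT}, and trees and band matrices of bounded width satisfy it with $\alpha=0$. Short products of plane rotations have been proposed and tested numerically as fast graph Fourier transforms \cite{LGT,FB}, although they cannot approximate a generic orthogonal matrix \cite{FB}. The corollary proves that they exist for these graphs, with arbitrary weights. We can now compare the two methods of data analysis.

\begin{theorem}\label{thm:mca}
Let $\m X$ satisfy the assumptions stated before Lemma \ref{lem:mca}, and let $s\ge1$.
\begin{enumerate}
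\item[(a)] There are orthonormal vectors $\m p'_j$, obtained from $\m p_1,\dots,\m p_k$ by a real $s$-block rotation, such that
\begin{equation}\label{eq:mca}
\sum_{j=1}^{k-1}\|\m c_j-\m p'_j\|_2^2\le4k\psi(s).
\end{equation}
For each $k>4s$ there are data for which the left side is always at least $10^{-5}(k-1)\psi(s)$.
\item[(b)] Let $1\le\ell\le\ell'<k$, and put $\Gamma=4+\ln\big(8\beta_\ell/(\beta_\ell-\lambda_{\ell'+1})\big)$. Then
\begin{equation}\label{eq:lead}
\sum_{j\le\ell}\sum_{i>\ell'}(\m p_i^T\m c_j)^2\le\Gamma .
\end{equation}
Moreover, there are vectors $\m p'_j$, obtained from $\m p_1,\dots,\m p_{\ell'}$ alone by a real $s$-block rotation, such that
\begin{equation}
\sum_{j=1}^{\ell}\|\m c_j-\m p'_j\|_2^2\le4\ell'\psi(s)+4\Gamma .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:disp} and \ref{lem:mca}, the matrix $(\m p_i^T\m c_j)$ has orthonormal columns and displacement rank at most one, with nodes $\lambda_i$ and $\beta_j$. Theorem \ref{thm:main} gives \eqref{eq:mca}. The lower bound is proved in Appendix \ref{app:B}.

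For the pairs in \eqref{eq:lead} we have $0\le\lambda_i\le\lambda_{\ell'+1}<\beta_\ell\le\beta_j$. Those with $\beta_j-\lambda_i\ge\beta_\ell$ have mass at most $4$, by Lemma \ref{lem:mass}(a) with $I=[0,\beta_\ell]$. The others are covered by Lemma \ref{lem:mass}(b) with $c=L_2=\beta_\ell$ and $L_1=\beta_\ell-\lambda_{\ell'+1}$. This proves \eqref{eq:lead}.

Finally, let $\m W$ consist of the first $\ell$ columns, and apply Lemma \ref{lem:cut} to its first $\ell'$ rows. Then \eqref{eq:matched} holds with $n'=\ell$ and $E=\ell'\psi(s)+\Gamma$. Since $\ell'\ge\ell$, the rest of the proof of Theorem \ref{thm:main} applies without change.
\end{proof}

Part (b) concerns only the leading components, and the size of the data does not enter it. The bound \eqref{eq:mca} also holds for the vectors that are actually used in clustering. Indeed, with $\m z_j$ as in Lemma \ref{lem:mca} we have $\m b_j=\bar{\m X}^T\m z_j$, so
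\[
\bar{\m X}^T\bar{\m X}\m b_j-\beta_j\m b_j=\bar{\m X}^T(\m{Sz}_j-\beta_j\m z_j)
\]
is a multiple of $\bar{\m X}^T\bmu$. Hence the matrix that expresses the $\m b_j$ in the normalized principal score vectors has displacement rank at most one. The order of the components, however, need not be preserved. Appendix \ref{app:B} gives data for which $\m c_j$ is arbitrarily close to $\pm\m p_{k+1-j}$ for every $j$, so $\Gamma$ cannot be replaced by an absolute constant.

\section{Conclusion}
Up to a small mean squared error, the changes of eigenbasis caused by perturbations of rank $O(r)$ are exactly the rotations within groups of $O(r)$ vectors. The worst error with groups of size $s$ has been determined to within a constant factor. For data analysis, this means that modularity component analysis and principal component analysis split the attribute space into nearly the same small subspaces, although they may rank them differently. Their leading subspaces differ in a number of directions that grows at most logarithmically with the inverse of the relative gap.

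\begin{thebibliography}{99}\small
\bibitem{ASW} M. Aizenman, M. Shamis and S. Warzel, \emph{Resonances and partial delocalization on the complete graph}, arXiv:1405.3951, 2014.
\bibitem{Anderson} P. W. Anderson, \emph{Infrared catastrophe in Fermi gases with local scattering potentials}, Phys. Rev. Lett., 18 (1967), pp. 1049--1051.
\bibitem{Arora} S. Arora, \emph{Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems}, J. ACM, 45 (1998), pp. 753--782.
\bibitem{AA} E. Attal and R. Allez, \emph{Interlacing eigenvectors of large Gaussian matrices}, arXiv:2409.17086, 2024.
\bibitem{BT} B. Beckermann and A. Townsend, \emph{On the singular values of matrices with displacement structure}, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1227--1248.
\bibitem{BNS} J. R. Bunch, C. P. Nielsen and D. C. Sorensen, \emph{Rank-one modification of the symmetric eigenproblem}, Numer. Math., 31 (1978), pp. 31--48.
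\bibitem{CJ} J. Cadima and I. Jolliffe, \emph{On relationships between uncentred and column-centred principal component analysis}, Pakistan J. Statist., 25 (2009), pp. 473--503.
\bibitem{Cuppen} J. J. M. Cuppen, \emph{A divide and conquer method for the symmetric tridiagonal eigenproblem}, Numer. Math., 36 (1980), pp. 177--195.
\bibitem{DK} C. Davis and W. M. Kahan, \emph{The rotation of eigenvectors by a perturbation. III}, SIAM J. Numer. Anal., 7 (1970), pp. 1--46.
\bibitem{Fasino} D. Fasino, \emph{Orthogonal Cauchy-like matrices}, Numer. Algorithms, 92 (2023), pp. 619--637.
\bibitem{FB} T. Frerix and J. Bruna, \emph{Approximating orthogonal matrices with effective Givens factorization}, in Proc. 36th International Conference on Machine Learning, 2019.
\bibitem{GE} M. Gu and S. C. Eisenstat, \emph{A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem}, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 172--191.
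\bibitem{Honeine} P. Honeine, \emph{An eigenanalysis of data centering in machine learning}, arXiv:1407.2904, 2014.
\bibitem{HLW} S. Hoory, N. Linial and A. Wigderson, \emph{Expander graphs and their applications}, Bull. Amer. Math. Soc., 43 (2006), pp. 439--561.
\bibitem{JM} H. Jiang and C. Meyer, \emph{Modularity component analysis versus principal component analysis}, arXiv:1510.05492, 2015.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.
\bibitem{KY} D. Kim and K. You, \emph{PCA, SVD, and centering of data}, arXiv:2307.15213, 2023.
\bibitem{KU} P. Kurlberg and H. Uebersch\"ar, \emph{Superscars in the \v Seba billiard}, arXiv:1409.6878, 2014.
\bibitem{LGT} L. Le Magoarou, R. Gribonval and N. Tremblay, \emph{Approximate fast graph Fourier transforms via multilayer sparse approximations}, IEEE Trans. Signal Inform. Process. Netw., 4 (2018), pp. 407--420.
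\bibitem{LT} R. J. Lipton and R. E. Tarjan, \emph{A separator theorem for planar graphs}, SIAM J. Appl. Math., 36 (1979), pp. 177--189.
\bibitem{NTV} F. Nazarov, S. Treil and A. Volberg, \emph{The $Tb$-theorem on non-homogeneous spaces}, Acta Math., 190 (2003), pp. 151--239.
\bibitem{Newman} M. E. J. Newman, \emph{Modularity and community structure in networks}, Proc. Natl. Acad. Sci. USA, 103 (2006), pp. 8577--8582.
\bibitem{Thompson} R. C. Thompson, \emph{The behavior of eigenvalues and singular values under perturbations of restricted rank}, Linear Algebra Appl., 13 (1976), pp. 69--78.
\end{thebibliography}

\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{lem:cut}}\label{app:A}
We select at most $2n/s$ dyadic intervals and label the nodes by them. Lemma \ref{lem:mass} controls the pairs that are separated by an interval not much longer than their distance. A random shift makes the remaining pairs rare.

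\begin{proof}
The total mass is at most $n$. If $s<4r$, then $\psi(s/r)>1$, and it suffices to give each row its own label. So assume $s\ge4r$, and put $q=\lfloor s/2\rfloor$ and $\eta=4r/s\le1$. Choose $D$ larger than the diameter of the set of all nodes. For $\tau\in[0,D)$, the \emph{grid intervals} are
\[
\tau+2^{-\nu}D\,[a,a+1),\qquad \nu=0,1,2,\dots,\quad a\in\mathbb Z .
\]
An interval \emph{separates} the pair $(i,j)$ if it contains exactly one of $x_i$ and $y_j$.

\emph{Choice of the shift.} Call $(i,j)$ \emph{bad} if it is separated by a grid interval of length greater than $d_{ij}/\eta$. This is impossible if $d_{ij}=0$ or $d_{ij}/\eta\ge D$. Otherwise let $L$ be the smallest grid length greater than $d_{ij}/\eta$. Every grid interval of length at least $L$ has its endpoints in $\tau+L\mathbb Z$. So if the pair is bad, a point of $\tau+L\mathbb Z$ lies between $x_i$ and $y_j$. For uniformly random $\tau$ this has probability at most $d_{ij}/L<\eta$. We can therefore fix $\tau$ so that the bad pairs have mass at most $\eta n$.

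\emph{Choice of the labels.} Start with all the nodes $x_i$. As long as some grid interval contains more than $q$ of the remaining ones, choose a shortest such interval and remove the remaining nodes in it. A shortest one exists because the $x_i$ are distinct and $q\ge1$. This produces intervals $I_1,\dots,I_T$ with
\[
T\le\frac n{q+1}\le\frac{2n}s .
\]
Label each row and each column by the least $t$ for which $I_t$ contains its node, and by $0$ if there is no such $t$.

The rows with label $t\ge1$ are those removed at step $t$. There are at most $2q\le s$ of them, since by minimality each half of $I_t$ contained at most $q$ remaining nodes. All nodes lie in two grid intervals of length $D$, and at the end each of these contains at most $q$ remaining nodes. So label $0$ is also given to at most $s$ rows.

\emph{The mass between different labels.} A pair with different labels is separated by some $I_t$. If the pair is not bad, then $d_{ij}\ge\eta|I_t|$. Fix $t$. The pairs separated by $I_t$ with $d_{ij}\ge|I_t|$ have mass at most $4r$, by Lemma \ref{lem:mass}(a). Every pair separated by $I_t$ has an endpoint of $I_t$ between its nodes. By Lemma \ref{lem:mass}(b), those with $\eta|I_t|\le d_{ij}\le|I_t|$ therefore have mass at most $2r\ln(8/\eta)$. Summing over $t$ and adding the bad pairs gives the bound
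\[
\eta n+\frac{2n}s\Big(4r+2r\ln\frac8\eta\Big)=\frac{4rn}s\Big(3+\ln\frac{2s}r\Big)\le n\psi(s/r).\qedhere
\]
\end{proof}

\section{Examples showing the limits of Theorems \ref{thm:main} and \ref{thm:mca}}\label{app:B}
We first show that a matrix with slowly decaying entries cannot be cut cheaply.

\begin{lemma}\label{lem:lower}
Let $s\ge r$ and $n\ge4s$. Suppose that an $n\times n$ matrix satisfies
\begin{equation}\label{eq:slow}
|w_{ij}|\ge\frac{\sqrt r}{5(|i-j|+r)}\qquad\text{for all }i,j .
\end{equation}
Label its rows and columns, giving each label to at most $s$ rows. Then the pairs with different labels have mass at least $10^{-5}n\psi(s/r)$.
\end{lemma}
\begin{proof}
Let $d$ be one of the $J=1+\lfloor\log_2(s/r)\rfloor$ numbers $r,2r,4r,\dots$ not exceeding $s$. Cut the indices into consecutive segments of length $d$, discarding any remainder. Call the union of two adjacent segments a \emph{window}. There are at least $n/(2d)$ windows. A window is \emph{pure} if more than $3d/2$ of its rows share a label.

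That label then occupies more than half of the rows in each of the two segments, so adjacent pure windows have the same dominant label. A run of $\lfloor2s/d\rfloor$ pure windows would give one label to more than $s$ rows. Hence at least $\lfloor n/(4s)\rfloor\ge n/(8s)$ windows are not pure. In such a window each of the $2d$ columns differs in label from at least $d/2$ rows. A pair lies in at most two windows. So the number $N_d$ of differently labeled pairs with $|i-j|<2d$ is at least $nd^2/(16s)$.

If a pair is counted in $N_d$, then $d\ge(|i-j|+r)/3$. The sum of $d^{-2}$ over all such $d$ is thus at most $12/(|i-j|+r)^2\le300|w_{ij}|^2/r$. The mass in question is therefore at least
\[
\frac r{300}\sum_d\frac{N_d}{d^2}\ge\frac{rnJ}{4800s}\ge\frac{n\psi(s/r)}{96000},
\]
where we used $4+\ln(s/r)\le5J$.
\end{proof}

The extremal matrices are discrete Hilbert transforms. For $K\ge2$, a real $\tau$ and $1\le a,b\le K$, put
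\[
\theta_a=\tau+\frac{\pi(a+1/2)}K,\qquad \phi_b=\tau+\frac{\pi b}K,\qquad t_{ab}=\frac1{K\sin(\theta_a-\phi_b)} .
\]
The vectors $\m f(\theta)=K^{-1/2}(e^{\mathrm i(2\nu-K-1)\theta})_{\nu=1}^K$ satisfy $\m f(\theta)^*\m f(\phi)=\sin(K(\theta-\phi))/(K\sin(\theta-\phi))$. Hence the $\m f(\theta_a)$ and the $\m f(\phi_b)$ are two orthonormal bases, with inner products $(-1)^{a-b}t_{ab}$. It follows that $\m T=(t_{ab})$ is orthogonal. Also, when the cotangents are finite,
\begin{equation}\label{eq:T}
(\cot\theta_a-\cot\phi_b)\,t_{ab}=\frac{-1}{K\sin\theta_a\sin\phi_b},
\end{equation}
and in all cases $|t_{ab}|\ge1/(\pi|a-b+1/2|)$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $K=n/r$ and $\tau=\pi/(4K)$. By \eqref{eq:T}, the matrices
\[
\m M_0=\diag(\cot\theta_a)\otimes\m I_r,\qquad \m N_0=\m T\diag(\cot\phi_b)\m T^T\otimes\m I_r
\]
differ by a matrix of rank $r$. Let $\m G$ be an orthogonal Hadamard matrix of order $r$, with entries $\pm r^{-1/2}$. The entries of $\m T\otimes\m G$ satisfy \eqref{eq:slow} with $3\pi/2$ in place of $5$. Since $3\pi/2<5$, by Lemma \ref{lem:lower} it suffices to show that $\m T\otimes\m G$ is a limit of real matrices in $\mathcal R_r$.

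All entries of $\m T$ are nonzero. So for a generic symmetric $\m E_2$ with zero diagonal, $\m T^T\m E_2\m T$ has no zero on its diagonal. In the same way there is a symmetric $\m E_1$ with no zero on its diagonal such that $\m T^T\m E_1\m T$ has zero diagonal. Let $\m D=\diag(1,\dots,r)$ and
\[
\m H=\m E_1\otimes\m D+\m E_2\otimes\m{GDG}^T .
\]
The compressions of $\m H$ to the eigenspaces of $\m M_0$ are nonzero multiples of $\m D$. Its compressions to the eigenspaces of $\m N_0$ are nonzero multiples of $\m{GDG}^T$. By the splitting principle, $\m M_0+\delta\m H$ and $\m N_0+\delta\m H$ have simple eigenvalues for small $\delta>0$, and their eigenvector matrices tend to $\m I$ and $\m T\otimes\m G$. Their difference still has rank $r$.
\end{proof}

To construct data, let $\m S$ be a $k\times k$ diagonal matrix with distinct positive entries, and let $\bmu$ have no zero entry. Adding to $\bmu$ the columns of $\pm(\m S/2)^{1/2}$ gives $2k$ points with mean $\bmu$ and $\bar{\m X}\bar{\m X}^T=\m S$. No eigenvector of $\m{XX}^T$ is orthogonal to $\bmu$, since it would be an eigenvector of $\m S$. So the eigenvalues of $\m{XX}^T$ are simple, and by the argument in Lemma \ref{lem:mca} none of them is a $\beta_j$. These data therefore satisfy our assumptions, and their principal components are the coordinate vectors.

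\begin{proof}[Proof of the lower bound in Theorem \ref{thm:mca}(a)]
Take $K=k$ and $\tau=0$. Let $\m S=\diag(\cot\theta_a)+\gamma\m I$ with $\gamma$ large, and let $\bmu$ be the last column of $\m T$. For $b<k$ the right side of \eqref{eq:T} equals $t_{ak}/\sin\phi_b$. Hence the first $k-1$ columns of $\m T$ are eigenvectors of the compression of $\m S$ to $\bmu^\perp$. Up to order and sign they are the modularity components. A block rotation labels the rows and columns, and it vanishes on pairs with different labels. Now apply Lemma \ref{lem:lower}, with $r=1$, to the leading $(k-1)\times(k-1)$ submatrix of $\m T$.
\end{proof}

The last example reverses the order of the components. For $0<\delta<1$ put $x_i=(-\delta)^i$ for $0\le i<k$, and $y_j=-x_j$ for $1\le j<k$. These numbers interlace strictly, so
\[
F(z)=\frac{\prod_j(y_j-z)}{\prod_i(x_i-z)}=\sum_i\frac{\mu_i^2}{x_i-z}
\]
for some $\mu_i>0$. Take $\m S=\m I+\diag(x_i)$ and $\bmu=(\mu_i)$. The vector $(\mu_i/(x_i-y_j))_i$ is orthogonal to $\bmu$, has squared norm $F'(y_j)$, and is an eigenvector of the compression with eigenvalue $1+y_j$. After normalization, the square of its $j$-th entry is
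\[
\frac{\mu_j^2}{(x_j-y_j)^2F'(y_j)}=\frac{1+x_j}{1-x_j}\prod_{\substack{1\le i<k\\ i\ne j}}\Big(\frac{x_i+x_j}{x_i-x_j}\Big)^2 ,
\]
which tends to $1$ as $\delta\to0$. Thus the modularity component with eigenvalue $1-x_j$ approaches the principal component with eigenvalue $1+x_j$. When both lists are sorted in decreasing order, this says that $|\m c_j^T\m p_{k+1-j}|\to1$ for every $j$.

\end{document}
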